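# Randomized Local Fast Rerouting in Complete Networks: A Short Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local fast rerouting lets a router bypass a failed link using only precomputed rules and the state of its own links. Bankhamer, Elsässer and Schmid showed that random rules keep the resulting congestion polylogarithmic. Their main theorem concerns the *3-Permutations* protocol under all-to-one traffic in a complete network of $n$ nodes, where an oblivious adversary fails at most $\alpha n$ links for a constant $\alpha<1$.

This paper gives a short, self-contained proof of that theorem, based on one backward exploration of a random map. The proof also improves the bounds. With high probability, every packet arrives within $O(\log n)$ hops, all but $O(\log n)$ nodes have load $O(\log n)$, and every node other than the destination has load $O(\log^2 n)$. Both load bounds save a factor of $\log\log n$. We also give short proofs for the other two protocols of the same authors.

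## I. Introduction

Networks with strict latency requirements cannot wait for new routes to be computed after a link fails. Their routers therefore hold failover rules that take effect immediately. These rules are hard to design when many links fail together. A router does not know what lies further along a detour, and the detours of many flows may meet.

For deterministic rules this congestion is unavoidable. Even in a complete network, $\varphi$ well-chosen failures force load $\Omega(\varphi)$ if the rules match only the destination, and $\Omega(\sqrt{\varphi})$ if they also match the source [3], [4]. Bankhamer, Elsässer and Schmid [1] overcame this barrier with three randomized protocols. Each protocol takes a few lines to state, but the analysis is considerably longer. Our aim is to simplify that analysis while leaving the protocols unchanged.

### A. Model in a Nutshell

The network is a clique on $n$ nodes, and all nodes send one flow to a common destination $d$. The failover tables are random and static. An adversary who knows $d$ and the protocol, but not the random choices, removes a set of edges. We ask how long the routes become and how often each node is visited.

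### B. The Existing Analysis

The main theorem of [1] (Theorem 1 there) treats *3-Permutations* under at most $\alpha n$ failures, for a constant $\alpha<1$. It states that the following hold with high probability:

- every packet makes $O(\log n)$ hops;
- all but $O(\log^2 n)$ nodes have load $O(\log n\log\log n)$;
- the remaining nodes, apart from $d$, have load $O(\log^2 n\log\log n)$.

The proof consists of ten lemmas and two corollaries. It first ignores the failed edges not incident to $d$. It bounds each forwarding tree level by level, sorting the level sizes into $O(\log\log n)$ ranges and counting the transitions between them. Next it restores the ignored failures and tracks the subtrees that they displace. Finally it follows the flows trapped in cycles from one permutation to the next.

### C. Our Results

We prove this theorem from three short lemmas. In the same setting, we obtain load $O(\log n)$ at all but $O(\log n)$ nodes and load $O(\log^2 n)$ everywhere except at $d$ (Theorem 1). Three changes account for the simplification.

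1. We explore the predecessors of a set one node at a time. A single tail estimate then replaces the analysis of levels.
2. This estimate requires only that every node has many possible next hops. All failures are therefore handled together, and no subtree has to be moved.
3. We apply the estimate to the three permutations in reverse order. This bounds the number of sources that can reach a given node, without locating any trapped flow.

The same lemmas give maximum load $O(\log n)$ for the *Intervals* protocol under its original budget of $\Theta(n/\log n)$ failures (Theorem 2). For completeness, we also reprove the $O(\sqrt{\log n})$ bound for *Shared-Permutations*, which assumes shared randomness hidden from the adversary (Theorem 3). The proof of the main theorem is complete at the end of Section III.

### D. Further Related Work

Apart from [1], the closest work is the follow-up [2] on Clos networks. It turns the level-by-level argument into a general statement about Markov chains [2, Theorem 15], and its load bounds retain the $\log\log n$ factor. It also proves an $\Omega(\log n/\log\log n)$ lower bound for all destination-based protocols. We know of no other proof of the main theorem of [1].

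Our tools are classical. Exploring a random graph node by node and comparing the discoveries with a binomial variable is the method of Karp [5]; see [6, Chapter 5] for a textbook account. Predecessor sets in uniform random mappings were studied by Burtin; see Pittel [7]. That a map permutes its cyclic points is a standard observation in the same area.

Several ideas come from [1] itself. Lemma 3 and its use for the hop bound are essentially the argument given there. Absorbing failed edges into the number of available next hops appears in their analysis of *Intervals*. Section V keeps their split into two stages, their grouping of diverted packets, and their use of a quadratic exponent to obtain $\sqrt{\log n}$.

## II. Model

We use the model of [1]. Let $V$ be the node set of a complete graph with $|V|=n$. Fix a destination $d$ and put $W=V\setminus\{d\}$. The adversary is *oblivious*: the set of failed edges may depend on $d$ and on the protocol, but not on the random tables. A node $w$ is *reachable* from $v$ unless the edge $\{v,w\}$ has failed. A node of $W$ is *good* if $d$ is reachable from it, and *bad* otherwise.

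Every node of $W$ sends one flow to $d$. All packets of a flow take the same route, so we represent the flow by one packet. The packet carries a hop counter, which starts at $0$ and is incremented after each hop.

The *load* of a node is the number of visits it receives, counting repeated visits and the start of its own packet. The load of an edge is the number of times it is traversed. This is at most the total load of its endpoints in $W$, so it suffices to bound node loads.

Throughout, $0<\alpha<1$ is a constant, $n$ is sufficiently large, and $\log$ means $\log_2$. Hidden constants depend only on $\alpha$. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

## III. Tracing Three Permutations Backwards

In the *3-Permutations* protocol, each node $v$ holds permutations $\pi_v^{(1)},\pi_v^{(2)},\pi_v^{(3)}$ of $W$. All of these are uniform and independent. Given an integer parameter $C_1$, node $v$ handles a packet with counter $h$ as follows.

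> 1. If $v$ is good, send the packet to $d$.
> 2. Otherwise let $i=1$ if $h<C_1$, let $i=2$ if $C_1\le h<2C_1$, and let $i=3$ if $h\ge 2C_1$. Send the packet to the first node of $\pi_v^{(i)}$ that is reachable from $v$.

**Theorem 1.** *Let $C_1\ge 2\log_{1/\alpha}n$, and let an oblivious adversary fail at most $\alpha n$ edges. Under all-to-one routing to any fixed $d$ with the 3-Permutations protocol, the following hold with probability $1-O(n^{-2})$.*

1. *Every packet reaches $d$ within $3C_1$ hops.*
2. *All but $O(\log n)$ nodes of $W$ have load $O(\log n)$.*
3. *Every node of $W$ has load $O(C_1\log n)$.*

With the value $C_1=\lceil16\log_{1/\alpha}n\rceil$ from [1], this implies every assertion of [1, Theorem 1]. By a union bound, the conclusions hold for all $n$ destinations together with probability $1-O(1/n)$. This step needs no independence between the tables of different destinations, and it applies equally to Theorems 2 and 3.

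The load bound in part 2 has the right order. Fail $\lfloor\alpha n\rfloor$ edges at $d$ and no others, and let $k=\lfloor\frac13\log_{2/\alpha}n\rfloor\le C_1$. Make $\lfloor\sqrt n\rfloor$ attempts. Each starts at a bad node not seen before and follows the first permutations for $k$ hops, giving up if it lands on a good or previously seen node. Only $O(\sqrt n\log n)$ nodes are ever seen, so each attempt succeeds with conditional probability at least $(\alpha/2)^k\ge n^{-1/3}$. By the Chernoff bound, $\Omega(n^{1/6})$ attempts succeed w.h.p. They end at distinct nodes, each with load at least $k$.

### A. Notation and Conventions

Let $B$ be the set of bad nodes, let $b=|B|$, and let $g$ be the number of failed edges inside $W$. We assume $b\ge1$, since otherwise all packets go directly to $d$. Put $\beta=\alpha^{3/4}$, so that $\alpha<\beta<1$.

**Definition 1 (Spread Maps and Predecessors).** A random map $f:B\to W$ is *$N$-spread* if its values are independent, each value $f(u)$ is uniform on a fixed set of at least $N$ nodes (which may depend on $u$), and

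$$b\le\beta\,(N-\log^2 n).\tag{1}$$

For $S\subseteq W$, the *predecessor set* $A(S)$ consists of all $u\in W$ such that $f^j(u)$ is defined and lies in $S$ for some $j\ge0$. In particular, $S\subseteq A(S)$.

For $u\in B$, let $f_i(u)$ be the first node of $\pi_u^{(i)}$ that is reachable from $u$. It is uniform on a set of at least $N:=n-2-g$ nodes. Since $b+g\le\alpha n$, we have $N=\Omega(n)$ and

$$b\le\alpha n-g\le\beta(n-2-\log^2n)-\beta g=\beta(N-\log^2 n).$$

Hence $f_1,f_2,f_3$ are independent $N$-spread maps. This is all that we need to know about the failures.

### B. Analysis

In the following three lemmas, $f$ is any $N$-spread map. We bound its predecessor sets, its cycles and its paths, and then return to the protocol.

*a) Counting Predecessors.*

**Lemma 1.** *There is an integer $K=K(\alpha)$ with the following property. If $S\subseteq W$ is fixed and $s$ is an integer with $\max\{|S|,\log n\}\le s\le(\log^2 n)/K$, then*

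$$\Pr\big[\,|A(S)|>Ks\,\big]\le n^{-3}.$$

*Proof.* Since $\beta e^{1-\beta}<1$, we can choose $K$ with $(\beta e^{1-\beta})^K\le\beta/8$. Let $t=Ks$.

Keep a list of nodes, initially $S$. In round $j=1,\dots,t$, take the $j$-th node $x$ of the list and ask every unlisted $u\in B$ whether $f(u)=x$. Append the nodes that answer yes. If there is no $j$-th node, stop. In that case the list is closed under taking preimages, so it equals $A(S)$ and has fewer than $t$ nodes.

Let $Y$ be the number of positive answers. If $|A(S)|>t$, then all $t$ rounds take place. Moreover, the final list has more than $t$ nodes, as otherwise it would again be closed under preimages. Thus $|A(S)|>t$ implies $Y>t-s$.

At most $bt$ questions are asked. When $u$ is asked, the earlier answers have revealed only that $f(u)$ avoids certain nodes, fewer than $t$ in number. By independence of the values of $f$, the answer is positive with conditional probability at most $1/(N-t)$. Conditioning on the answers one at a time and using (1), we obtain

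$$E\big[\beta^{-Y}\big]\le\Big(1+\frac{\beta^{-1}-1}{N-t}\Big)^{bt}\le e^{(1-\beta)t}.$$

Markov's inequality now gives

$$\Pr[Y>t-s]\le\beta^{-s}\big(\beta e^{1-\beta}\big)^{Ks}\le8^{-s}\le n^{-3}.\qquad\blacksquare$$

*b) Counting Cycles and Paths.*

**Lemma 2.** *Let $Z$ be the set of nodes on cycles of $f$, including fixed points. For every integer $k\ge1$, we have $\Pr[|Z|\ge k]\le\beta^k/(1-\beta)$.*

*Proof.* The map $f$ permutes $Z\subseteq B$. A union bound over the $j$-subsets of $B$ and their permutations gives $\Pr[|Z|=j]\le\binom bj\,j!\,N^{-j}\le\beta^j$. Sum over $j\ge k$. $\blacksquare$

**Lemma 3.** *Fix $x\in W$ and $k\ge1$. The probability that $x,f(x),\dots,f^{k-1}(x)$ are all bad and distinct is at most $\beta^{k-1}$. The probability that they are all bad is at most $\beta^{k-1}+O(1/N)$.*

*Proof.* At most $b^{k-1}$ sequences of $k$ distinct bad nodes start at $x$, and $f$ follows each with probability at most $N^{-(k-1)}$. This proves the first claim.

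Suppose that the nodes are all bad but not distinct. Then, for some $j$, the first $j$ of them are distinct and $f$ maps the $j$-th to one of these $j$ nodes. This has probability at most $\sum_{j\ge1}\beta^{j-1}j/N=O(1/N)$. $\blacksquare$

*c) From Predecessors to Load.*

*Proof of Theorem 1.* For $i=1,2,3$, a packet is in *phase $i$* while its counter lies in $[(i-1)C_1,\,iC_1)$. During this phase, bad nodes forward it by $f_i$.

*Hops.* The node at which a packet enters phase $i$ is determined by the earlier maps, which are independent of $f_i$. Given those maps, Lemma 3 shows that the packet meets only bad nodes in phase $i$ with probability at most $\beta^{C_1-1}+O(1/N)=O(1/n)$. It therefore does so in all three phases with probability $O(n^{-3})$. Hence, with probability $1-O(n^{-2})$, every packet meets a good node during one of the three phases. This proves part 1.

*Sources.* Let $A_i(\cdot)$ denote predecessor sets under $f_i$. A packet that visits $v\in W$ during the three phases gets there by steps of $f_1$, then of $f_2$, then of $f_3$, where any of these stretches may be empty. Its source therefore lies in

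$$P(v):=A_1\big(A_2\big(A_3(\{v\})\big)\big).$$

Let $s=\lceil\log n\rceil$ and reveal $f_3,f_2,f_1$ in this order. Each map is independent of the set whose predecessors we take under it. Lemma 1, applied with $s$, $Ks$ and $K^2s$, thus shows that $|P(v)|\le K^3s$ except with probability at most $3n^{-3}$. With probability $1-O(n^{-2})$, this holds for all $v\in W$.

*Load.* Assume that both of these events occur. Each $v\in W$ is visited by at most $K^3s$ packets, and by each of them at most $3C_1$ times. This proves part 3.

A packet can visit $v$ twice in phase $i$ only if $v$ lies on a cycle of $f_i$. A node that lies on no cycle of $f_1$, $f_2$ or $f_3$ therefore has load at most $3K^3s$. By Lemma 2 with $k=\lceil2\log_{1/\beta}n\rceil$, there are at most $3k$ other nodes in $W$, with probability $1-O(n^{-2})$. This proves part 2. $\blacksquare$

## IV. Reusing the Argument for Intervals

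The *Intervals* protocol does not read the hop counter. Let $q=4\log_{1/\alpha}n$ and $I=n/q$. As in [1], we treat both as integers. The nodes are split into sets $R_1,\dots,R_q$ of size $I$, with indices taken modulo $q$. Each $v\in R_i$ holds an independent uniform permutation of $R_{i+1}\setminus\{d\}$. A good node forwards to $d$, and a bad node forwards to the first reachable node of its permutation.

**Theorem 2.** *Let an oblivious adversary fail at most $\alpha I$ edges. Under all-to-one routing to any fixed $d$ with the Intervals protocol, with probability $1-O(n^{-2})$ every packet reaches $d$ within $q$ hops, and every edge and every node of $W$ has load $O(\log n)$.*

The corresponding load bound in [1, Theorem 2] is $O(\log n\log\log n)$.

### A. Analysis

*Proof of Theorem 2.* The forwarding map $f$ of the bad nodes is $N$-spread with $N=I-1-g$, because $b\le\alpha I-g\le\beta(I-1-\log^2n)-\beta g$.

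As far as they are defined, the nodes $x,f(x),\dots,f^{q-1}(x)$ lie in different sets $R_i$ and are therefore distinct. By Lemma 3, they are all bad with probability at most $\beta^{q-1}=O(n^{-3})$. So, with probability $1-O(n^{-2})$, every packet arrives within $q$ hops and repeats no node. The load of $v$ is then $|A(\{v\})|$. Lemma 1 and a union bound over $v$ finish the proof. $\blacksquare$

## V. Tracing Shared Permutations Backwards

Let $C=\lceil5\log_{1/\alpha}n\rceil$. In the *Shared-Permutations* protocol, all nodes know permutations $\pi_0,\dots,\pi_C$ of $W$. We write $\sigma_h(v)$ for the successor of $v$ in $\pi_h$, taking the first node as the successor of the last. Each node $v$ also holds its own permutations $\pi_{v,h}$ of $W$ for $C+1\le h\le 2C+2$. All permutations are uniform, independent and hidden from the adversary.

Good nodes forward to $d$. A bad node $v$ handles a packet with counter $h$ as follows.

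> 1. If $h\le C$ and $\sigma_h(v)$ is reachable, send the packet there (a *shared hop*).
> 2. If $h\le C$ and $\sigma_h(v)$ is not reachable, set $h=C+1$ and continue with step 3. We say that the packet is *diverted* at $v$.
> 3. If $h\ge C+1$, send the packet to the first reachable node of $\pi_{v,h}$ (a *local hop*).

**Theorem 3** ([1, Theorem 3]). *Let an oblivious adversary fail at most $\alpha n$ edges. Under all-to-one routing to any fixed $d$ with the Shared-Permutations protocol, with probability $1-O(n^{-2})$ every packet reaches $d$ within $2C+1$ hops, and every edge and every node of $W$ has load $O(\sqrt{\log n})$.*

### A. Analysis

Let $N=n-2-g$, so that (1) holds again. Each $\sigma_h$ is a uniform cyclic permutation of $W$. Any $r<n-1$ prescribed arcs belong to at most $(n-2-r)!$ of the $(n-2)!$ cyclic permutations, as one sees by contracting the arcs. Hence

$$\Pr[\sigma_h\text{ contains $r$ prescribed arcs}]\le(n-1-r)^{-r}.\tag{2}$$

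For the analysis, we stop a packet if its $C$-th shared hop or its $C$-th local hop ends at a bad node. The conclusion of each of the next three paragraphs holds with probability $1-O(n^{-2})$.

*a) Following One Packet.* The counter strictly increases, so a packet never consults a permutation twice. Given its past and whether its next hop is shared or local, that hop is uniform on at least $N$ nodes. The packet is thus stopped with probability at most $2\beta^C=O(n^{-3})$. It lands on a given node of $W$ five or more times with probability at most $(2C/N)^5$. By union bounds, no packet is stopped, which gives the hop bound, and no packet visits a node more than five times, counting its start.

*b) Counting Early Visits.* Call a visit *early* if it is the start of a packet or the end of a shared hop. A packet that visits $v$ early with counter $h$ has followed the chain $x_0,\dots,x_h$ given by $x_h=v$ and $x_j=\sigma_j^{-1}(x_{j+1})$, and $x_0,\dots,x_{h-1}$ are bad. Different packets that visit $v$ early therefore do so with different counters. Since the $\sigma_j$ are bijections, their chains also differ at every common index.

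Let $k=\lceil c\sqrt{\log n}\,\rceil$ for a constant $c$. Fix $v$ and counters $0\le h_1<\dots<h_k\le C$, and reveal $\sigma_{C-1},\dots,\sigma_0$ in this order. Let $r_j$ be the number of indices $i$ with $h_i>j$. Before $\sigma_j$ is revealed, the nodes $x_{j+1}$ of these $r_j$ chains are known. If they are distinct, then by (2) and (1) their predecessors are all bad with probability at most $b^{r_j}(n-1-r_j)^{-r_j}\le\beta^{r_j}$.

We have $\sum_j r_j=\sum_i h_i\ge k(k-1)/2$. The probability that $k$ different packets visit $v$ early is therefore at most $(C+1)^k\beta^{k(k-1)/2}$. For sufficiently large $c$, this is at most $n^{-3}$. Hence every node is visited early by fewer than $k$ packets.

*c) Counting Diverted Routes.* Let $D$ be the set of bad nodes $u$ such that $\{u,\sigma_h(u)\}$ has failed for some $h<C$. All diversions occur in $D$. Put $\ell=\lceil\log n\rceil$. By (2), a given $\sigma_h$ uses at least $\ell$ failed edges with probability at most

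$$\binom{2g}{\ell}(n-1-\ell)^{-\ell}\le 2^\ell/\ell!=n^{-\omega(1)}.$$

We may therefore condition on shared permutations for which $|D|\le C\ell$.

Each $u\in D$ defines one route of at most $C$ local hops, which is followed by all packets diverted at $u$. Fix $v\in W$ and four distinct nodes of $D$, and reveal their routes in turn. For the current route, let $T$ consist of $v$ and all nodes of the earlier routes, so that $|T|\le3C+4$.

Until it first lands in $T$, the current route consults only unrevealed permutations. Indeed, its first hop uses $\pi_{u,C+1}$ for its own start $u$, and its later hops start outside $T$, each with a new counter. It thus lands on $v$ with conditional probability at most $C(3C+4)/N$. A union bound over $v$ and the four starts gives probability at most

$$n\,(C\ell)^4\big(C(3C+4)/N\big)^4=O(n^{-2}).$$

Hence at most three of the routes land on any one node of $W$.

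*d) Adding Up.* A packet diverted at $u$ has visited $u$ early, so each route carries fewer than $k$ packets. A node of $W$ is therefore visited by at most $k+3k$ different packets, and by each at most five times. Its load is at most $20k=O(\sqrt{\log n})$, which proves Theorem 3. $\blacksquare$

## VI. Conclusion and Future Work

The guarantees of *3-Permutations* follow from three properties of a spread map: small sets have few predecessors, few nodes lie on cycles, and a given path rarely stays among the bad nodes for long. Proving the first property node by node shortens the analysis and removes the $\log\log n$ factor, both for this protocol and for *Intervals*.

Our results concern complete networks and oblivious adversaries. The bounds for Clos networks in [2] contain a similar doubly logarithmic factor, and it would be interesting to know whether a backward exploration removes it there as well.
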